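# A Nearly Tight Lower Bound on Epochs for Logistic Regression with Scans, Sampling and Bounded Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton's method with growing sample sizes often fits a logistic regression in a few epochs. This suggests that curvature and subsampling together might remove the dependence of the number of epochs on conditioning. We show that they cannot do so in the worst case. Consider $N$ examples of norm at most $R$, stored in random order, with regularization strength $1/N$. An algorithm may scan the data, sample from it uniformly, see every accessed example in full and compute without limit, but it keeps only $S\ge\log_2N$ bits between accesses. Suppose that $R\gtrsim\sqrt{\ln N}$, that the dimension is $d\gtrsim R^3$, and that $N\gtrsim S^2R^{15}$. We prove that reaching accuracy $1/N$ then takes $\Omega(R/\sqrt{\ln N})$ epochs. Accelerated variance reduction matches this up to logarithmic factors. The bound needs no oracle, span or complexity assumption. For large $N$ it covers methods that store and invert full Hessians.

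## 1 Introduction

Given training data $(a_i,y_i)\in\mathbb R^d\times\{\pm1\}$ with $\|a_i\|\le R$, regularized logistic regression minimizes

$$
f(x):=\frac1N\sum_{i=1}^N\ell(y_ia_i^\top x)+\frac\nu2\|x\|^2,\qquad \ell(t):=\ln(1+e^{-t}). \tag{1}
$$

We take $\nu=1/N$, which loses nothing because features can be rescaled. The usual condition number is then of order $\kappa:=NR^2$. Cost is measured in *effective epochs*, that is, data accesses divided by $N$.

Accelerated variance reduction solves (1) with $\tilde O(N+\sqrt{N\kappa})$ accesses, or $\tilde O(1+R)$ epochs [4, 5]. There is good reason to hope that Newton's method does better. For the squared loss, one scan and $O(d^2)$ stored numbers give the exact solution, whatever $R$ is. For the logistic loss, Daneshmand, Lucchi and Hofmann [1] propose DynaNewton, which warm-starts Newton steps on growing subsamples, and they observe convergence within a few epochs. Can any method of this kind guarantee fewer epochs than first-order methods?

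Existing lower bounds leave this open for three reasons. (i) Oracle bounds hide the data behind derivatives, whereas a solver sees its examples. (ii) The second-order bound of [8] uses quadratics, so it has to exclude the full Newton step. (iii) Multi-pass streaming bounds allow arbitrary computation but no random sampling, so they exclude the very methods that attain $N+\sqrt{N\kappa}$.

This paper removes all three restrictions and assumes bounded memory instead. Under the conditions in the abstract, every algorithm that scans and samples needs

$$
\Omega\Big(\sqrt{N\kappa/\ln N}\Big)
$$

accesses to reach accuracy $1/N$ (Corollary 6). At the coarser accuracy $d/N$, it needs $\Omega((d/\ln N)^{1/3})$ epochs on features of norm $O(d)$, provided that $d\gtrsim\ln N$ and $N\gtrsim S^2d^5$ (Corollary 7). Both bounds hold even if any computation on the first half of the data costs a single access. Exact warm starts from subsamples of that half therefore do not help.

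The strategy is to make the minimizer reveal the end of a long path whose edges are training examples. Scans follow such a path slowly, by a communication argument. Sampling breaks that argument, because it shows every example many times and in ever new combinations. Our main step is to prove that a small random set of paths, together with the unexplored part of the relevant path, can be withheld from the sampler almost without affecting the algorithm. The communication argument then applies to the withheld examples.

## 2 Related work

**Adaptive sample sizes.** DynaNewton [1] and Ada Newton [2] increase the sample size geometrically, and [2] proves a bound of about two passes under self-concordance and statistical assumptions. The logistic loss is not self-concordant in the standard sense. The global guarantees for it in [3, 9] depend polynomially on the size of the minimizer. With random access and unrestricted memory, tall dense problems can be solved in nearly linear time [11], so a lower bound must restrict the model in some way.

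**Oracle bounds for finite sums.** The bound $N+\sqrt{N\kappa}$ is known for gradient and proximal oracles [6, 7]. The closest work is that of Arjevani and Shamir [8]. They extend it to Hessian oracles, for algorithms that perform prescribed linear-algebraic operations on at most $N/2$ component Hessians at a time. They point out that full Newton steps and the Newton sketch escape this assumption. Our geometric construction is a chain in the tradition of Nemirovski and Nesterov. Spreading the links of a chain over many components appears in [8, 10].

**Memory, streams and sampling.** The tradeoffs in [12, 13, 14] concern memory below roughly $d^2$. Ours allows any polynomial in $d$ once $N$ is large enough. Streaming lower bounds are known for one-pass logistic regression [15] and for multi-pass linear programming in low dimension [16]. Our link-by-link argument follows the analysis of pointer chasing [17, 18], which was studied under random partitions in [19]. The idea that a small memory cannot depend much on a typical sampled item underlies lower bounds in the random-query model [20, 21], and Lemma 3 is a version of it. That idea alone fails here, since one scan can compute a checksum that depends on every example. The new technical ingredient is Theorem 4, which handles scans and sampling together.

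## 3 Lower Bound on Effective Epochs

### 3.1 Access Model

The examples are stored at positions $1,\dots,N$, and a head starts at position 1. There are three kinds of access, each of unit cost.

- **Next** shows the position of the head and the example there, then advances the head cyclically.
- **Sample** shows a fresh uniformly random position and the example there. The head does not move.
- **Rewind** returns the head to position 1 and shows *all* of the first $\lceil N/2\rceil$ examples.

An *$S$-bit algorithm* has a state in $\{0,1\}^S$, with a fixed initial value. The kind of its $t$-th access is a function of $t$ and the state. The new state is an arbitrary randomized function of $t$, the old state and what was shown. The output is a randomized function of the last state. A read-only random string may also be supplied, since the proof applies to each fixed value of it.

We write $\mathrm{TV}$ for total variation distance. Take two Markov chains with the same start and with kernels $K_t$ and $K'_t$. Coupling them step by step shows that the laws of their trajectories are at distance at most

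$$
\sum_t\mathbf E\,\mathrm{TV}\big(K_t(\sigma_{t-1}),K'_t(\sigma_{t-1})\big), \tag{2}
$$

where the expectation may be taken along either chain.

### 3.2 Encoding a Path in the Data

Fix an integer $k\ge25$ and a real $g\ge2\ln N$, and assume $N\ge200kg$. Put $M:=\lfloor N/(4k)\rfloor$. Given permutations $\pi=(\pi_1,\dots,\pi_k)$ of $[M]$, define

$$
v_0^i:=i,\qquad v_j^i:=\pi_j(v_{j-1}^i),\qquad v_j:=v_j^1 .
$$

A pair $(j,u)\in[k]\times[M]$ is a *slot* in *layer* $j$, and its *content* is $\pi_j(u)$. The slots are partitioned into $M$ paths: *path $i$* consists of the slots $(j,v_{j-1}^i)$, $j\in[k]$. The slot of path 1 in layer $j$ is *link $j$*.

Choose a unit vector $e_*$ and $k+1$ subspaces orthogonal to $e_*$ and to each other. In subspace $j\in\{0,\dots,k\}$ choose unit vectors $e_{j,u}$, $u\in[M]$, whose pairwise inner products are at most $\theta:=1/(400k)$ in absolute value. By Hoeffding's inequality, random sign vectors achieve this in total dimension $O(k^3\ln N)$.

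The training set $\mathcal S_\pi$ has all labels $+1$. Its feature vectors are $10k\sqrt g$ times the following:

- for each slot $(j,u)$, the vector $e_{j,\pi_j(u)}-e_{j-1,u}+e_*/(2k)$;
- one *source* $e_{0,1}-e_*$;
- as *anchors*, $2n_0$ copies of $\alpha e_*$ and $n_0$ copies of $-\alpha e_*$, where $\alpha:=\ln2/(2kg)$ and $n_0:=\lfloor(N-kM-1)/3\rfloor\ge N/5$;
- at most two zero vectors, to make the total $N$.

All features have norm at most $20k\sqrt g$. Only the slot examples depend on $\pi$.

**Lemma 1.** *There is a map $\mathcal L$, independent of $\pi$, from points $x$ to subsets of $[M]$ of size at most $400k$, such that on $\mathcal S_\pi$*

$$
f(x)-\min f\le\frac{kg}{10N}\quad\Longrightarrow\quad v_k\in\mathcal L(x).
$$

*Proof.* Put $w:=10k\sqrt g\,x$ and $b:=\langle w,e_*\rangle$. The margins are the inner products of $w$ with the vectors listed above, and the regularizer contributes $\|w\|^2/(200k^2g)$ to $Nf$. The anchors contribute $n_0\psi(\alpha b)$, where $\psi(t):=2\ell(t)+\ell(-t)$ is minimized at $\ln2$.

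Let $E(w)$ be $Nf(x)$ minus $n_0\psi(\ln2)$ and minus the constant loss of the zero vectors. It is a sum of nonnegative terms: the excess loss of the anchors, the source and slot losses, and the regularizer.

Consider $\bar w:=2kg\,e_*+3kg\sum_{j=0}^ke_{j,v_j}$. The source has margin $kg$, each link has margin $g$, and every other slot has margin at least $g-6kg\theta\ge g/2$. These losses sum to at most $Ne^{-g/2}\le1$. Since $\|\bar w\|^2\le22k^3g^2$, we get $E(\bar w)\le1+0.11kg$. Hence any $x$ as in the statement has $E(w)\le kg/4$, and in particular

$$
\|w\|^2\le50k^3g^2 .
$$

On $[0,\ln2]$ we have $\psi''\ge2/3$. If $b<3kg/2$, the excess loss of the anchors would be at least $n_0(\ln2/4)^2/3\ge n_0/100>kg/4$. So $b\ge3kg/2$.

The margins of the source and the $k$ links telescope to $\langle w,e_{k,v_k}\rangle-b/2$. As $\ell(t)\ge-t$, this sum is at least $-kg/4$. Therefore $v_k$ belongs to

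$$
A:=\{u:\langle w,e_{k,u}\rangle\ge kg/2\}.
$$

Cauchy–Schwarz, applied to $w$ and $\sum_{u\in A}e_{k,u}$, gives

$$
|A|^2k^2g^2/4\le50k^3g^2\big(|A|+\theta|A|^2\big),
$$

so $|A|\le400k$. For an arbitrary $x$, let $\mathcal L(x):=A$ if $|A|\le400k$, and let it be empty otherwise. ∎

### 3.3 Reducing to Two Players

We pass to the following *sampling game*. The permutations $\pi_j$ are independent and uniform. Each slot has a fixed owner, player 1 or player 2, and each player owns at least $M/3$ slots of every layer.

There are $p$ *phases*, in which the players are alternately *active*. A phase has $k$ *steps*. In each step, every slot is *marked* independently with probability $1/(2k)$. The active player then replaces the current $s$-bit message by a randomized function of

- the step number and the current message,
- the contents of that player's own slots,
- the marked slots and their contents.

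The initial message is fixed, and nothing else is retained between steps.

**Lemma 2.** *Fix the positions of the examples of $\mathcal S_\pi$, independently of $\pi$. Let player 1 own the first $\lceil N/2\rceil$ positions and player 2 the rest. An $S$-bit algorithm with $S\ge\log_2N$ and $T\le N^2$ accesses can be simulated with $p=\lfloor14T/N\rfloor+2$ phases and $s=5S$. For every $\pi$, the last message contains the algorithm's last state, up to total variation error $pk\,e^{-M/4}$.*

*Proof.* See Appendix. ∎

### 3.4 Erasing Samples

A short message barely changes when a few randomly chosen parts of its input are erased, provided that each part is often empty anyway.

**Lemma 3.** *Let $X_1,\dots,X_n$ be independent, each equal to a symbol $\varnothing$ with probability at least $1/2$. Let $Y$ be a randomized function of them with at most $2^s$ values. Let $Y^J$ be the result when $X_i$ is replaced by $\varnothing$ for all $i\in J$. For a uniformly random $r$-subset $J\subseteq[n]$,*

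$$
\mathbf E_J\,\mathrm{TV}(Y,Y^J)\le\sqrt{rs/n}+2r/\sqrt n .
$$

*Proof.* First let $J$ consist of $r$ independent uniform indices. Draw $L$ further independent uniform indices, where $L$ is Poisson with mean $\lambda:=n\ln2$. These $L$ draws hit each index independently with probability $1/2$. We can therefore generate $X_i$ by setting it to $\varnothing$ if $i$ is hit, and drawing it from a suitable residual law otherwise. Then $Y$ is obtained from $L$ draws, and $Y^J$ by the same rule from $L+r$ draws.

Let $\bar Y$ have the law of $Y^J$ averaged over $J$. Then

$$
\mathrm{TV}(Y,\bar Y)\le r\,\mathrm{TV}(L,L+1)=\frac r2\,\mathbf E|L/\lambda-1|\le\frac r{\sqrt n}.
$$

Given $L$, the $L+r$ draws contain at least $(L+1)/r$ disjoint blocks of $r$ draws, one of which is $J$. The blocks are independent. By symmetry, they all have the same mutual information with the output, and these informations sum to at most $s\ln2$. As $J$ is independent of $L$,

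$$
I(J;Y^J)\le I(J;Y^J\mid L)\le rs\ln2\cdot\mathbf E\frac1{L+1}\le\frac{rs}n .
$$

Pinsker's inequality gives $\mathbf E_J\mathrm{TV}(\bar Y,Y^J)\le\sqrt{rs/n}$. Finally, passing to a uniform $r$-subset costs at most the collision probability, which is at most $\min(1,r^2/n)\le r/\sqrt n$. ∎

### 3.5 Hiding the Path

Lemma 3 lets us erase the marks on a small random set of paths. It does not apply to path 1, which the players may be watching. However, in each phase some link just ahead of them is invisible to the active player. Beyond that link, path 1 looks like one of the erased paths, so its marks can be erased too. Making this precise gives the following result.

**Theorem 4.** *There is an absolute constant $C_0$ with the following property. In a sampling game with*

$$
k\ge C_0,\qquad p\le k/100,\qquad s\ge\log_2M,\qquad M\ge C_0s^2k^{14},
$$

*any list of at most $400k$ values computed from the last message contains $v_k$ with probability at most $1/4$.*

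*Proof.* See Appendix. ∎

### 3.6 The Number of Epochs

**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $k\ge C$ be an integer, and let*

$$
g\ge2\ln N,\qquad S\ge\log_2N,\qquad d\ge Ck^3\ln N,\qquad N\ge C(S^2k^{15}+kg).
$$

*For every $S$-bit algorithm with at most $Nk/2000$ accesses, there is a training set of $N$ examples in $\mathbb R^d$, of norm at most $20k\sqrt g$, on which the output satisfies*

$$
f(x)-\min f>\frac{kg}{10N}
$$

*with probability at least $2/3$. The probability is over the algorithm, its samples, and a uniformly random storage order.*

*Proof.* Take $\mathcal S_\pi$ with $\pi$ uniform. By Hoeffding's inequality for sampling without replacement, each half of the storage contains at least $M/3$ slots of every layer, except with probability $2ke^{-M/50}$. Fix such an order.

Lemma 2 gives a game with $s=5S$ and $p\le0.007k+2\le k/100$. For large $C$ it meets the conditions of Theorem 4. By Lemma 1, the algorithm reaches the stated accuracy with overall probability at most

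$$
\tfrac14+k^2e^{-M/4}+2ke^{-M/50}\le\tfrac13 .
$$

This is an average over $\pi$, so the same bound holds for some fixed $\pi$. ∎

In the corollaries, $C'$ is a sufficiently large absolute constant and $S\ge\log_2N$. An algorithm *reaches* an accuracy if it does so with probability at least $1/2$ on every admissible training set, stored in random order.

**Corollary 6.** *Let $R\ge C'\sqrt{\ln N}$, $d\ge C'R^3$ and $N\ge C'S^2R^{15}$. An $S$-bit algorithm that reaches accuracy $1/N$ for features of norm at most $R$ needs $\Omega(R/\sqrt{\ln N})$ epochs, that is, $\Omega(\sqrt{N\kappa/\ln N})$ accesses.*

*Proof.* Take $g=2\ln N$ and $k=\lfloor R/(20\sqrt g)\rfloor$ in Theorem 5. ∎

**Corollary 7.** *Let $d\ge C'\ln N$ and $N\ge C'S^2d^5$. An $S$-bit algorithm that reaches accuracy $d/N$ for features of norm at most $64d$ needs $\Omega((d/\ln N)^{1/3})$ epochs.*

*Proof.* Take $g=10d$ and $k=\lfloor(d/(C\ln N))^{1/3}\rfloor$ in Theorem 5. ∎

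## 4 Comparison with Existing Methods

**Matching upper bound.** Katyusha [5] reaches expected accuracy $\varepsilon$ on (1) with $O((N+\sqrt{N\kappa})\ln(1/\varepsilon))$ component gradients. It uses only full scans and uniform samples, and it stores $O(d)$ real numbers. In the setting of Corollary 6 this is $O(R\ln N)$ epochs.

Finite precision does not change the picture. Catalyst-accelerated SVRG [4], with iteration counts fixed in advance, uses $R\operatorname{polylog}N$ epochs. Each inner step is nonexpansive in the iterate, so one epoch amplifies rounding errors by at most a polynomial in $N$. Hence $dR\operatorname{polylog}N$ bits suffice for $d\le N$. For example, with $S=N^{1/4}$, $d=\lceil C'R^3\rceil$ and $\ln N\le R\le N^{1/31}$, the optimal number of epochs is $R$ up to logarithmic factors.

**Methods covered.** The lower bounds apply to DynaNewton and Ada Newton with any schedule of prefix sizes and regularization strengths. They also apply to line searches, trust regions, L-BFGS, and sketched or subsampled Newton methods implemented by scans and uniform samples. The only further requirement is that the working memory fits in $S$ bits. A single Rewind delivers the minimizer on any prefix of at most half the data, to the precision that the memory allows. For a doubling scheme, the obstruction is thus already present in the last doubling.

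**Methods not covered.** The model excludes methods that keep a table with one entry per example, such as SAGA. It also excludes data-dependent jumps into the second half of the storage, and a fresh reshuffling in every epoch. The hard training sets are worst-case sets in random order. They say nothing against fast convergence under distributional assumptions such as those of [2].

## 5 Conclusion

We determined the number of epochs needed for regularized logistic regression, up to logarithmic factors, for algorithms that scan and sample with bounded memory. The result holds when $d\gtrsim R^3$ and $N$ is polynomially large in $R$ and in the memory. In this regime, no use of curvature, warm starts or computation improves on accelerated variance reduction in the worst case. This is in sharp contrast to the squared loss, where one scan suffices.

We did not optimize the exponent 15. It remains open whether the bound extends to memory between $\sqrt N$ and $N$, to random reshuffling, and to adaptive random access.

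## A Appendix

### A.1 Proof of Lemma 2

The message holds the state, the head position and the number of accesses made so far. This takes at most $5S$ bits. A Next belongs to the owner of the head position, and a Rewind belongs to player 1. Each player can serve their own accesses.

In each step, the active player also marks every position that is not a slot with probability $1/(2k)$, using private randomness. The examples there are known in advance. The number of marked positions is binomial with mean at least $2M$, so it is below $M$ with probability at most $e^{-M/4}$.

If it is at least $M$, the player draws $M$ independent uniform indices in $[N]$ and maps their distinct values into the marked set by a uniformly random injection. Given its size, the marked set is uniform. The result is therefore a sequence of $M$ independent uniform positions whose examples are visible.

The player runs the algorithm, answering Sample requests from this sequence. The step ends when the algorithm finishes, when the sequence is used up, or when the next access belongs to the other player. Unused samples are discarded. The simulation is exact if every step has at least $M$ marks.

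It remains to count phases. Call a phase that ends with the algorithm unfinished *full* if it served $kM\ge N/5$ samples, and *blocked* otherwise. There are at most $5T/N$ full phases.

A blocked phase ends just before an access of the other player. If it follows another blocked phase, it also began with an access of its own player. It then accounts for a change of owner in the sequence of Next and Rewind accesses. Each change from player 1 to player 2 requires a new traversal of the first half, so there are at most $4T/N$ changes in total. Every other blocked phase is the first phase or follows a full one.

Thus at most $14T/N+1$ phases end with the algorithm unfinished. ∎

### A.2 Proof of Theorem 4

We use one published inequality. If $\rho$ is a uniform bijection between two $n$-sets and $\varphi_1,\dots,\varphi_n\ge0$, then by [22]

$$
\mathbf E\prod_u\varphi_u(\rho(u))\le\prod_u\Big(\frac1n\sum_v\varphi_u(v)^2\Big)^{1/2}.
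$$

Let $\mu$ be any law on bijections, with marginals $\mu_u$. Taking $\varphi_u=\sqrt{n\mu_u}$ in the variational formula for relative entropy gives

$$
\sum_u\mathrm{KL}(\mu_u\,\|\,\text{uniform})\le2\,\mathrm{KL}(\mu\,\|\,\text{uniform}). \tag{3}
$$

For a large absolute integer $C_1$, set

$$
m:=C_1k^5s,\qquad\delta:=4\sqrt{ks/m},\qquad\eta_r:=5k\sqrt{r(r+s)/M}.
$$

We choose $C_0$ after $C_1$, so that in particular $m\le M/2$.

**Step 1: cuts.** Let $\xi$ be an array of independent coins, one for each step and layer, each equal to 1 with probability $1/(2k)$. Put $j_0:=1$. The *cut* $j_\tau$ of phase $\tau$ is the least $j$ with $j_{\tau-1}<j<k$ such that

- link $j$ belongs to the player who is inactive in phase $\tau$, and
- the $k$ coins of phase $\tau$ for layer $j$ are all zero.

In phase $\tau$, mark links $1,\dots,j_\tau$ according to $\xi$ (all links, if there is no cut), and mark the other slots with fresh coins. Given $\pi$, the cut is a stopping index for the layers of $\xi$, so the marks have the correct law.

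We now modify the game so that it aborts before the first phase without a cut. The values $v_1,\dots,v_{k-1}$ are independent and uniform, and $(1-1/(2k))^k\ge1/2$. Hence each layer examined is the next cut with conditional probability at least $1/6$. The expected number of layers examined is at most $6p$, and so

$$
\Pr[\text{abort}]\le\frac{6p}{k-2}\le\frac1{10}. \tag{4}
$$

Write $\omega:=(\pi,\xi)$, and let $\sigma_\tau$ be the message after phase $\tau$. Given $\omega$, the cuts are fixed and the messages form a Markov chain.

**Step 2: erasing random paths.** Lemma 3 has the following consequence.

> **(E)** Fix $\omega$, a phase, its initial message, and any set of slots whose marks are already erased. Fix at least $M/2$ disjoint groups of at most $k$ slots each, none on path 1. Erasing the marks of $r$ uniformly chosen groups throughout the phase changes the law of its last message by at most $\eta_r$ in expected total variation.

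Indeed, in one step the marks of the groups are independent, and each group is unmarked with probability at least $1/2$. Apply Lemma 3 to each of the $k$ steps. Then sum with (2) along the chain without the additional erasure, which is independent of the chosen groups.

For $D\subseteq\{2,\dots,M\}$ we define two laws of the messages given $\omega$.

- Under $\mathsf P_D$, all marks on the paths in $D$ are erased.
- Under $\mathsf Q_D$, in each phase $\tau$ the marks on the links beyond $j_\tau$ are erased as well.

Erasure ignores ownership, and players still see the contents of their own slots. The game of Step 1 is $\mathsf P_\varnothing$. From now on, $D$ is a uniform subset of size $m-1$, independent of $\omega$. By (E) and (2),

$$
\mathbf E\,\mathrm{TV}(\mathsf P_\varnothing,\mathsf P_D)\le k\eta_m. \tag{5}
$$

**Step 3: conditional independence under $\mathsf Q_D$.** Call the paths in $D\cup\{1\}$, and their slots, *hidden*. Let $V_j^q$ be the set of contents of player $q$'s hidden slots in layer $j$, and let $V_j:=V_j^1\cup V_j^2$.

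Let $Z$ consist of $D$, $\xi$, all paths that are not hidden together with their contents, and all the sets $V_j^q$. Given $Z$, the hidden slots are known. For each $j$ and $q$, the contents of player $q$'s hidden slots in layer $j$ form a uniform bijection onto $V_j^q$, and these $2k$ bijections are independent. Let $X^q$ collect those of player $q$.

Call $Z$ *balanced* if every $|V_j^q|$ is at least $m/4$. The hidden slots of a layer form a uniform $m$-subset of it, apart from one fixed slot in layer 1. Hoeffding's inequality gives

$$
\Pr[Z\text{ is not balanced}]\le\beta:=2ke^{-m/100}.
$$

Define the history

$$
h_j:=\big(Z,\ v_1,\dots,v_{j-1},\ (\sigma_\tau)_{\tau:\,j_\tau<j}\big).
$$

It determines the owner of link $j$ and all cuts up to and including $j$. Write $\pi_{>j}:=(\pi_{j+1},\dots,\pi_k)$.

Under $\mathsf Q_D$, the variables $X^1$ and $X^2$ are independent given $(h_j,\pi_{>j})$. To see this, fix $Z$ and consider the likelihood of the remaining values. Prescribing $v_1,\dots,v_{j-1}$ and $\pi_{>j}$ imposes separate conditions on $X^1$ and $X^2$. In a phase with $j_\tau\le j$, a marked slot is either not hidden or is a link before $j_\tau$, so its content is already prescribed. The transition probability of that phase thus depends on $(X^1,X^2)$ only through the active player's part. Hence the likelihood factorizes.

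If $j=j_\tau$, then link $j$ belongs to the inactive player, so $v_j$ is a function of that player's part. We conclude:

> **(I)** If $j=j_\tau$ and player $q$ is active in phase $\tau$, then given $(h_j,\pi_{>j})$, the value $v_j$ is independent of $(X^q,\sigma_\tau)$.

**Step 4: the next link is nearly uniform under $\mathsf Q_D$.** Let $\mathsf U_j$ be the uniform law on $V_j^q$, where $q$ owns link $j$, and put

$$
\varepsilon_j:=\mathrm{TV}\big(\mathrm{Law}(v_j\mid h_j,\pi_{>j}),\,\mathsf U_j\big).
$$

We claim that for every balanced $Z$,

$$
\mathbf E[\varepsilon_j\mid Z]\le2k\delta\qquad(1\le j\le k). \tag{6}
$$

Fix such a $Z$. By induction, we construct a law $\Lambda_j$ for $(h_j,\pi_{>j})$ with two properties:

- its marginal on $\pi_{>j}$ is the true one;
- the true law of $(h_j,\pi_{>j},v_j)$ is within $(j-1)\delta$ of $\Lambda_j\otimes\mathsf U_j$.

Here $\Lambda_j\otimes\mathsf U_j$ means drawing from $\Lambda_j$ and then drawing $v_j$ from $\mathsf U_j$. For $j=1$ the true law works.

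For the induction step, let $h'$ be $h_j$, extended by $\sigma_\tau$ if $j=j_\tau$ for some phase $\tau$. By (I), this extension is given by a kernel that depends on $(h_j,\pi_{>j})$ and not on $v_j$. Define the kernel arbitrarily off the true support, and apply it to $\Lambda_j$ to get a law $\Lambda'$. The true law of $(h',\pi_{>j},v_j)$ is within $(j-1)\delta$ of $\Lambda'\otimes\mathsf U_j$.

Under $\Lambda'$, each of the two hidden bijections of layer $j+1$ is uniform given $\pi_{>j+1}$. The variable $h'$ takes at most $M^k2^{ks}\le2^{2ks}$ values. Its conditional mutual information with each bijection is therefore at most $2ks$. By (3),

$$
\mathbf E_{\Lambda'}\sum_{u\in V_j}\mathrm{KL}\big(\mathrm{Law}_{\Lambda'}(\pi_{j+1}(u)\mid h',\pi_{>j+1})\,\big\|\,\text{uniform}\big)\le8ks,
$$

where "uniform" refers to the range of the bijection containing $u$.

Under $\Lambda'\otimes\mathsf U_j$ and given $h'$, the value $v_j$ is independent of $\pi_{>j}$ and uniform on at least $m/4$ elements of $V_j$. The expected divergence at $u=v_j$ is thus at most $32ks/m$.

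Let $\Lambda_{j+1}$ be the marginal of $(h',v_j,\pi_{>j+1})=(h_{j+1},\pi_{>j+1})$ under $\Lambda'\otimes\mathsf U_j$. By Pinsker's inequality, appending $\pi_{j+1}(v_j)$ gives a law within $\delta$ of $\Lambda_{j+1}\otimes\mathsf U_{j+1}$. This completes the induction. Replacing $\Lambda_j$ by the true marginal costs at most another $(j-1)\delta$, which proves (6).

**Step 5: erasing the unexplored part of path 1.** We now compare $\mathsf P_D$ with $\mathsf Q_D$, taking expectations along $\mathsf Q_D$.

Consider a phase $\tau$ with cut $j=j_\tau$ and active player $q$. For $u\in V_j$, the *tail from $u$* consists of the slots $(j+1,u)$, $(j+2,\pi_{j+1}(u))$, and so on. Let $\Delta_\tau(u)$ be the total variation distance between two laws of $\sigma_\tau$ given $(\omega,D,\sigma_{\tau-1})$. The first is its law under $\mathsf Q_D$. The second is its law when, in addition, the tail from $u$ receives fresh marks during the phase. Phases without a cut contribute zero to all sums below.

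For $u=v_j$, the second law is the kernel of $\mathsf P_D$. By (2), it suffices to bound the expectation of $\sum_\tau\Delta_\tau(v_{j_\tau})$.

The whole function $\Delta_\tau:V_j\to[0,1]$ is determined by $(h_j,\pi_{>j},X^q)$. By (I), the conditional mean of $\Delta_\tau(v_j)$ given these variables is at most $\varepsilon_j+\mathbf E_{u\sim\mathsf U_j}\Delta_\tau(u)$. For balanced $Z$,

$$
\mathbf E_{u\sim\mathsf U_j}\Delta_\tau(u)\le\frac4m\Big(1+\sum_{i\in D}\Delta_\tau(v_j^i)\Big).
$$

To bound the sum, choose $i$ uniformly from $D$ and put $D':=D\setminus\{i\}$. Given $(\omega,D')$, the index $i$ is uniform among at least $M/2$ paths. The two laws that define $\Delta_\tau(v_j^i)$ arise from the kernel of $\mathsf Q_{D'}$ by erasing, respectively, all of path $i$ and its first $j$ slots.

If $\sigma_{\tau-1}$ were drawn under $\mathsf Q_{D'}$, it would be independent of $i$. Two applications of (E) would then bound the mean of $\Delta_\tau(v_j^i)$ by $2\eta_1$. Drawing $\sigma_{\tau-1}$ under $\mathsf Q_D$ instead changes this mean by at most

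$$
\mathbf E_i\,\mathrm{TV}(\mathsf Q_{D'},\mathsf Q_{D'\cup\{i\}})\le k\eta_1,
$$

again by (E) and (2). So $\mathbf E\,\Delta_\tau(v_j^i)\le(k+2)\eta_1$.

Each layer is the cut of at most one phase. Summing over the phases and using (6),

$$
\mathbf E\,\mathrm{TV}(\mathsf P_D,\mathsf Q_D)\le\beta+2k^2\delta+\frac{4k}m+4k(k+2)\eta_1. \tag{7}
$$

**Step 6: the final list.** If the game does not abort, then $j_p<k$, so $h_k$ contains the last message. By (6) with $j=k$, the probability under $\mathsf Q_D$ that the game does not abort and the list contains $v_k$ is at most

$$
\beta+2k\delta+\frac{400k}{m/4}. \tag{8}
$$

The success probability in the original game is at most the sum of the bounds (4), (5), (7) and (8). We have $k^2\delta=4/\sqrt{C_1}$, and both $k/m$ and $\beta$ tend to zero uniformly as $C_1$ grows. Moreover,

$$
k\eta_m+k^2\eta_1=O\big(C_1k^7s/\sqrt M\big)=O\big(C_1/\sqrt{C_0}\big).
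$$

Choosing first $C_1$ and then $C_0$ large enough makes the sum at most $1/4$. ∎
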